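# Exact Tensor Recovery from Fewer Lateral Slices than Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a tensor from a subset of its lateral slices, when the slices are symmetric $m\times m$ matrices that vary polynomially along a trajectory. With $l$ basis functions, interpolation needs $l$ slices, and low Tucker rank never reduces this number. We show that low rank of the individual slices can nearly halve it. For $l=2k+1$ and positive semidefinite slices of rank $r\le m-2$, a generic tensor is determined by $d$ slices if and only if
$$d\ \ge\ k+2+\left\lfloor \frac{k(r-1)}{2m-r+1}\right\rfloor ,$$
wherever the slices are taken. When $m\ge\lceil l/2\rceil r$, two linear systems recover the tensor from the optimal number $\lceil l/2\rceil+1$ of slices, for either parity of $l$. For odd $l$ in this regime, a spectral method satisfies a non-asymptotic error bound under noise.

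## I. Introduction

A sequence of matrices recorded along a path forms a third-order tensor, and each lateral slice may be expensive to acquire. Hessians along a chemical reaction path are one example. Chae, Saleem, Bac, Mallikarjun Sharada and Mitra [1] reconstruct such tensors from $d$ slices by combining a basis of $l$ functions, kernel interpolation and a low-rank Tucker fit. Their analysis requires the sampled basis matrix to have full column rank [1, Lemma 3]. It therefore needs $d\ge l$, however small the ranks are.

We ask whether this is unavoidable: *can a rank prior recover the tensor from fewer slices than there are basis functions, and if so, from how few?*

For Tucker rank the answer is no (Proposition 1). The situation changes when each slice is rank deficient and its range moves along the path. For instance, projected Hessians along a reaction valley are positive semidefinite, with null vectors that rotate with the molecule and the path [2]. Gram matrices of moving points have the same structure. We show that this motion supplies information about the unobserved slices, and we determine how much.

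The closest model is that of Tabaghi, Dokmanić and Vetterli [3]. They express the Gram matrix of points on degree-$k$ trajectories through its values at $2k+1$ instants, and fit it to partial distances by semidefinite programming. We know of no sharp count of the instants needed. Our case $r=1$ amounts to real phase retrieval [4]. Bendory, Dym, Edidin and Suresh [5] recover signals from several Gram matrices under a *generic* subspace prior. Their theorem does not cover the polynomial subspace, which is highly structured. Bounded-rank symmetric matrix polynomials are classified in [6], and semidefinite ones are factored in [7], without reference to sampling.

Our proofs borrow several ideas. The module of interpolants comes from rational interpolation [8]. Its degrees are the splitting type of an orthogonal bundle on the projective line [9], and stratifying by splitting type is familiar in Brill–Noether theory [10]. Our parity argument follows the use of mod 2 degree in rigidity theory [11], [12]. Our spectral method adapts eigenvector synchronization [13].

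- **Exact sampling threshold.** For odd $l$ and all $r\le m-2$, we find the number of slices that is necessary and sufficient for generic recovery, for every sampling pattern.
- **Linear recovery.** For every $l$, we give a linear algorithm with a deterministic guarantee. It attains the generic threshold when $m\ge\lceil l/2\rceil r$.
- **Robustness.** We bound the error under noise through the spectral gap of a graph on the sampled slices.

## II. Preliminaries

Let $\mathbb P_j$ be the space of real polynomials of degree at most $j$, with $\mathbb P_j=\{0\}$ for $j<0$. We write $x_+=\max(x,0)$ and $\mathrm O(r)$ for the orthogonal group. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. PSD means positive semidefinite.

**Definition 1 (Reduced and minimal bases).** A polynomial matrix $X$ with column degrees $k_1,\dots,k_r$ is *reduced* if the leading coefficient vectors of its columns are independent. It is a *minimal basis* if, in addition, $X(s)$ has full column rank for every $s\in\mathbb C$. Row-reduced matrices are defined by transposition.

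We use three known facts.

- **(F1)** [14], [15]. Every submodule of $\mathbb R[s]^m$ has a reduced basis. If $X$ is reduced and $v$ is a polynomial vector, then $\deg Xv=\max_u(k_u+\deg v_u)$. If $X$ is also square, then $\deg\det X=\sum_u k_u$.
- **(F2)** [14]. Every subspace of $\mathbb R(s)^m$ has a minimal basis $X$. Its polynomial vectors are exactly the vectors $Xv$ with $v$ polynomial. The degrees $k_u$ depend only on the subspace and are called its *minimal indices*.
- **(F3)** [16]. Let $m>r$ and $k\ge1$. Every $X\in\mathbb P_k^{m\times r}$ outside a proper algebraic subset is a minimal basis with all degrees equal to $k$, and the minimal indices of $\ker X^\top$ are at most $\lceil kr/(m-r)\rceil$.

All sets whose dimension we count are semialgebraic [17]. Semialgebraic maps do not increase dimension, and injective ones preserve it. If all fibres of such a map have dimension $j$, the dimension drops by $j$.

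## III. Problem Formulation and Optimization

### A. System model

**Basis prior.** Fix distinct reals $s_1,\dots,s_n$ and an integer $3\le l\le n$, and set $k=\lfloor (l-1)/2\rfloor$. The tensor $\mathcal H\in\mathbb R^{m\times n\times m}$ has slices
$$\mathcal H(:,j,:)=H(s_j),\qquad H=H^\top\in\mathbb P_{l-1}^{m\times m}.$$
This is the model $\mathcal H=\mathcal Q\times_2\mathbf S$ of [1] with the Legendre basis and no representation error. It also covers the DCT basis, since $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$. We identify $\mathcal H$ with $H$.

**Lateral slice sampling.** A set $\Omega\subset[n]$ selects $d$ of the coordinates, denoted $t_1,\dots,t_d$. We observe $C_a=H(t_a)$ and write $\omega(s)=\prod_a(s-t_a)$.

**Proposition 1.** *If $\mathcal H\ne0$ and $d<l$, then infinitely many tensors obey the basis prior, have the observed slices, and have multilinear ranks at most those of $\mathcal H$.*

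*Proof.* Choose $j$ with $H(s_j)\neq0$, and consider $H+\tau\,\omega\,H(s_j)$ for $\tau\in\mathbb R$. Its degree is at most $l-1$. Its slices lie in the span of the slices of $\mathcal H$, so no multilinear rank increases. ∎

**Slice-rank prior.** Fix $1\le r\le m-2$. Let $\mathcal V$ be the set of symmetric $H\in\mathbb P_{l-1}^{m\times m}$ with $\operatorname{rank}H(s)\le r$ for all $s$. When $n>(r+1)(l-1)$, it is equivalent to impose this on the $n$ slices only, by the degree of the minors. The ground truth belongs to
$$\mathcal V_+=\{H\in\mathcal V:\ H(s_j)\text{ is PSD of rank } r\text{ for all } j\in[n]\}.$$

### B. Optimization

The first algorithm learns the moving null space and then fits the basis coefficients. It does not need to know $r$.

> **Algorithm 1 (exact slices).**
> 1. Compute the linear space $\mathcal N=\{y\in\mathbb P_{d-k-1}^m: C_a\,y(t_a)=0\text{ for all }a\}$.
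> 2. Solve for a symmetric $\hat H\in\mathbb P_{l-1}^{m\times m}$ with $\hat H(t_a)=C_a$ for all $a$ and $\hat Hy\equiv0$ for all $y\in\mathcal N$.

The second algorithm handles noise when $l$ is odd. Let $\phi=(\phi_0,\dots,\phi_k)^\top$ be a basis of $\mathbb P_k$ that is orthonormal on the sample points. The matrix $\Pi_{ab}=\phi(t_a)^\top\phi(t_b)$ projects $\mathbb R^d$ onto the samples of $\mathbb P_k$. For matrices $Y_1,\dots,Y_d\in\mathbb R^{m\times r}$, define
$$K_Y:\mathbb R^{dr}\to\mathbb R^{dm},\qquad (K_Yu)_a=\sum_b (I-\Pi)_{ab}\,Y_bu_b .$$

> **Algorithm 2 (noisy slices, given as $Y_aY_a^\top$).**
> 1. Let $U\in\mathbb R^{dr\times r}$ be $\sqrt d$ times the matrix of right singular vectors of $K_Y$ for its $r$ smallest singular values.
> 2. Round each $r\times r$ block $U_a$ to a nearest orthogonal matrix $\hat O_a$.
> 3. Fit $\hat X\in\mathbb P_k^{m\times r}$ to the values $Y_a\hat O_a$ by least squares, and output $\hat X\hat X^\top$.

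## IV. Main Theorems and Analysis

### A. Preliminaries

We say that $\Omega$ *determines* $H$ if no other member of $\mathcal V$ has the same observed slices. Competitors are not required to be PSD. A property holds for *generic* $H\in\mathcal V_+$ if it fails only on a semialgebraic subset of smaller dimension. For odd $l$, Lemma 1 shows that such a property holds almost surely for $H=XX^\top$, when the coefficients of $X\in\mathbb P_k^{m\times r}$ have a joint density.

### B. Main results

**Theorem 1.** *Let $l=2k+1$ and $1\le r\le m-2$, and put*
$$d^*=k+2+\left\lfloor \frac{k(r-1)}{2m-r+1}\right\rfloor .$$
*For generic $H\in\mathcal V_+$, every $\Omega$ with $|\Omega|\ge d^*$ determines $H$, and no $\Omega$ with $|\Omega|<d^*$ does.*

For $H\in\mathcal V_+$, let $\kappa$ be the smallest minimal index of its column space over $\mathbb R(s)$. Let $\epsilon$ be the largest minimal index of its kernel.

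**Theorem 2.** *Let $l\ge3$ and $H\in\mathcal V_+$.*

1. *If $d\ge\max\{l-2\kappa,\ k+\epsilon+1\}$, then $\Omega$ determines $H$ and Algorithm 1 returns it.*
2. *If $d<l-2\kappa$, then $\Omega$ does not determine $H$.*
3. *For generic $H$, Algorithm 1 succeeds whenever $d\ge k+1+\lceil kr/(m-r)\rceil$, and no $\Omega$ with $d\le k+1$ determines $H$. In particular, if $m\ge(k+1)r$, the generic threshold is exactly $k+2=\lceil l/2\rceil+1$.*

Let $L=(I-\Pi)\circ\Pi$, where $\circ$ is the entrywise product. This is the Laplacian of the graph on the samples with edge weights $\Pi_{ab}^2$. Let $\lambda$ be its second smallest eigenvalue, and let $\mu=\max_a\Pi_{aa}$.

**Theorem 3.** *Let $l=2k+1$, $d\ge k+2$ and $H=XX^\top$. Write $X(s)=Z(\phi(s)\otimes I_r)$, and suppose that $Z\in\mathbb R^{m\times(k+1)r}$ has full column rank and condition number $\chi$. Then $\lambda>0$. Suppose further that*
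$$Y_aY_a^\top=(X(t_a)+E_a)(X(t_a)+E_a)^\top,\qquad \max_a\|E_a\|\le\tfrac12\sigma_{\min}(Z)\sqrt\lambda .$$
*Then there is $Q\in\mathrm O(r)$ such that, for all $s$, Algorithm 2 gives*
$$\|\hat X(s)-X(s)Q\|_F\le\|\phi(s)\|\Big(1+4\chi\sqrt{2\mu/\lambda}\Big)\Big(\sum_a\|E_a\|_F^2\Big)^{1/2}.$$

Theorem 1 is proved in Section V. Theorems 2 and 3 are proved in Appendices E and F.

### C. Discussion

**Interpreting the threshold.** A slice has $mr-\binom r2$ degrees of freedom, and for odd $l$ the tensor has $mr(k+1)-\binom r2$. The number $d^*$ is the least $d$ for which the observations have strictly more degrees of freedom than the tensor. Theorem 1 says that a surplus of one is enough, although the measurements are far from generic, and that equality is never enough.

**Motion of the range.** If the slices in the model of [1] have the full Tucker rank $r_1$, their range is constant. Then $\kappa=0$, and Theorem 2 requires $l$ slices. A saving is possible only when $\kappa>0$.

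**Moving points.** Take $m+1\ge6$ points in $\mathbb R^3$ on generic trajectories of degree $k$. Their distances are equivalent to the Gram matrix of their positions relative to one of the points. Hence complete distance matrices at $k+2+\lfloor k/(m-1)\rfloor$ instants determine all distances at all times. Interpolation of the Gram matrix, as in [3], uses $2k+1$ instants.

**Fourier basis and conditioning.** Trigonometric polynomials of degree at most $k$ are the functions $\cos^{2k}(\theta/2)\,p(\tan(\theta/2))$ with $p\in\mathbb P_{2k}$. Theorems 1 and 2 therefore apply to them. Theorem 3 applies with $\phi$ spanning the frequencies $-k/2,-k/2+1,\dots,k/2$. For equispaced samples, Appendix F shows that $\mu/\lambda=k+1$ and $\|\phi\|\le1$. The noise is then amplified by at most $1+4\chi\sqrt{l+1}$, even at the minimal sample size.

## V. Proof and Key Lemmas for Main Result

Lemma 1 reduces Theorem 1 to factorizations $XX^\top$. Each observed slice then reveals $X(t_a)$ up to an unknown orthogonal matrix. Lemmas 2 and 3 count the tuples of orthogonal matrices that can create a false solution, and Lemma 4 gives the converse. Their proofs are in Appendices A–D.

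Let $\mathcal X=\mathbb P_k^{m\times r}$. Let $\mathcal X^\circ\subset\mathcal X$ be the open dense set of minimal bases with all degrees equal to $k$. Put
$$N=mr(k+1)+(l-2k)\tbinom{r+1}{2}-r^2 .$$

**Lemma 1.** *Let $H\in\mathcal V$ be PSD of rank $r$ at some real point. Let $X$ be a minimal basis of its column space, with degrees $k_u$.*

1. *Every symmetric $\hat H\in\mathbb P_{l-1}^{m\times m}$ with columns in this space equals $X\hat GX^\top$, where $\hat G$ is symmetric and $\deg\hat G_{uv}\le l-1-k_u-k_v$. Moreover, all $k_u\le k$.*
2. *The matrices $H$ for which some $k_u<k$ form a set $\mathcal L$ with $\dim\mathcal L<N=\dim\mathcal V_+$.*
3. *For odd $l$, the remaining matrices $H$ are exactly the $XX^\top$ with $X\in\mathcal X^\circ$. If also $X'\in\mathcal X$ and $X'X'^\top=XX^\top$, then $X'=XQ$ with $Q\in\mathrm O(r)$.*

**Remark.** This is a Tucker decomposition whose factor moves with $s$. Related stratifications over $\mathbb C$ appear in [6].

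For the rest of this section, $l=2k+1$ and $q=d-k-1$. For $O=(O_1,\dots,O_d)\in\mathrm O(r)^d$, define the module of row vectors
$$\mathcal M_O=\{(p,p')\in\mathbb R[s]^{1\times r}\times\mathbb R[s]^{1\times r}:\ p'(t_a)=p(t_a)O_a\text{ for all }a\}.$$
Let $W_O$ be the space of $p\in\mathbb P_k^{1\times r}$ such that $(p,p')\in\mathcal M_O$ for some $p'\in\mathbb P_k^{1\times r}$. Let $c(O)$ be its codimension in $\mathbb P_k^{1\times r}$.

**Lemma 2.** *Let $k+2\le d\le2k$. A reduced basis of $\mathcal M_O$ has $2r$ rows. Their degrees $\nu_1\le\dots\le\nu_{2r}$ satisfy*
$$\nu_i+\nu_{2r+1-i}=d,\qquad c(O)=\sum_{i=1}^r\min(\nu_i,q).$$
*If $c(O)=0$, then $O_1=\dots=O_d$.*

**Lemma 3.** *Let $k+2\le d\le2k$. For every $c\ge0$,*
$$\dim\{O: c(O)=c\}\le\binom r2+\frac{(d-1)(r-1)}{2q}\,c .$$

**Remark.** This is the main estimate. A typical tuple imposes $rq$ conditions on each row of $X$, but special tuples impose fewer. The lemma shows that special tuples are at least proportionally rare, for any placement of the samples.

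**Lemma 4.** *Let $d\ge k+1$ and $(d-1)(r-1)\ge2mq$. Consider the $X\in\mathcal X^\circ$ for which $XX^\top$ is the only matrix $X'X'^\top$, $X'\in\mathcal X$, with its observed slices. This set has empty interior.*

**Proof of Theorem 1.** There are finitely many sets $\Omega$, so we may fix one. Rearranging the definition of $d^*$ gives
$$d\ge d^*\iff (d-1)(r-1)<2mq. \tag{1}$$

*Sufficiency.* If $d\ge l$, interpolation determines $H$. So let $d^*\le d\le2k$. Let $\mathcal B$ be the set of $X\in\mathcal X$ whose rows all lie in $W_O$ for some nonconstant tuple $O$.

Multiplying all $O_a$ on the right by one orthogonal matrix does not change $W_O$. We may thus take $O_d=I$, which removes the term $\binom r2$ in Lemma 3. For fixed $O$, the $m$ rows of $X$ range over a space of codimension $m\,c(O)$, and $c(O)\ge1$ by Lemma 2. By (1),
$$\dim\mathcal B\le\dim\mathcal X-\min_{c\ge1}\Big(m-\frac{(d-1)(r-1)}{2q}\Big)c<\dim\mathcal X .$$
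The set $\mathcal B$ is invariant under $X\mapsto XQ$ for $Q\in\mathrm O(r)$. By Lemma 1, the set $\mathcal U=\{XX^\top:X\in\mathcal X^\circ\setminus\mathcal B\}$ therefore contains the generic member of $\mathcal V_+$.

Let $H=XX^\top$ with $X\in\mathcal X^\circ\setminus\mathcal B$, and let $H'\in\mathcal V$ have the same observed slices. Then $H'(t_1)$ is PSD of rank $r$. So either $H'\in\mathcal L$, or $H'=X'X'^\top$ with $X'\in\mathcal X^\circ$.

In the second case, $X'(t_a)=X(t_a)O_a$ with $O_a$ orthogonal, so the rows of $X$ lie in $W_O$. Since $X\notin\mathcal B$, the tuple is constant. Since $d>k$, we get $X'=XO_1$ and $H'=H$.

In particular, sampling is injective on $\mathcal U$. The members of $\mathcal U$ that share their samples with a member of $\mathcal L$ thus form a set of dimension at most $\dim\mathcal L<N$. Every other member of $\mathcal U$ is determined.

*Necessity.* After enlarging $\Omega$, we may assume $d=d^*-1\ge k+1$. Suppose the determined members of $\mathcal V_+$ had dimension $N$. By Lemma 1, their factors would form a subset of $\mathcal X^\circ$ of full dimension, which has nonempty interior. This contradicts (1) and Lemma 4. ∎

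## VI. Numerical Results

The values in this section come from the formulas above, not from simulation.

**A small example.** Let $x=(1,s,s^2)^\top$ and $H=xx^\top$, so $l=5$. The kernel is spanned by $(s,-1,0)^\top$ and $(0,s,-1)^\top$, so $\epsilon=1$ and $\kappa=2$. Algorithm 1 recovers $H$ from any four slices, although the entry $s^4$ alone needs five samples. The three slices at $s=-1,0,1$ do not suffice, because $x'=(2s^2-1,s,s^2)^\top$ produces the same ones.

**Varying $r$.** Table I takes $m=80$ and $l=21$. The basis and Tucker priors need 21 slices in every case.

*Table I. Number of slices for generic recovery.*

| Slice rank $r$ | 1 | 7 | 20 | 40 | 60 | 73 |
|---|---|---|---|---|---|---|
| Sufficient for Algorithm 1 | 12 | 12 | 15 | 21 | 21 | 21 |
| Exact threshold $d^*$ | 12 | 12 | 13 | 15 | 17 | 20 |

## VII. Conclusions

Low Tucker rank cannot reduce the number of lateral slices below the basis dimension. Low slice rank with a moving range can nearly halve it, and we found the exact generic threshold for PSD slices and odd $l$. Three cases remain open. For even $l$ with $m<(k+1)r$, Theorem 2 gives only upper and lower bounds. For large $r$, we have no efficient algorithm that reaches $d^*$. Finally, our results do not cover a ground truth with indefinite slices.

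## Appendix A: Proof of Lemma 1

*Part 1.* By (F1) and (F2), $\hat H=XV$, where $V$ is polynomial and its row $u$ has degree at most $l-1-k_u$. The rows of $V$ are $\mathbb R(s)$-combinations of the rows of $\hat H$. By symmetry, their transposes lie in the span of $X$. Applying (F1) and (F2) again gives $V=\hat GX^\top$ with the stated degrees. The matrix $\hat G$ is symmetric because $X$ has full column rank.

Write $H=XGX^\top$. Then $G$ is positive definite at the given point. Hence $G_{uu}\not\equiv0$, so $2k_u\le l-1$.

*Part 2.* Fix the degrees and let $h=\sum_uk_u$. The pairs $(X,G)$ have
$$m(h+r)+l\tbinom{r+1}2-(r+1)h$$
parameters. The unimodular matrices $T$ with $\deg T_{uv}\le k_v-k_u$ form a group of dimension $\sum_{u,v}(k_v-k_u+1)_+\ge r^2$. It acts freely by $(X,G)\mapsto(XT,T^{-1}GT^{-\top})$ and preserves $H$. So these matrices $H$ form a set of dimension at most
$$(m-r-1)h+mr+l\tbinom{r+1}2-r^2=N-(m-r-1)(rk-h).$$
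Since $m\ge r+2$, this gives $\dim\mathcal L<N$.

If all $k_u=k$, two minimal bases of the same space differ by a constant matrix, by (F1) and (F2). The fibres of $(X,G)\mapsto H$ are then $\mathrm{GL}(r)$-orbits. The conditions $X\in\mathcal X^\circ$ and $G(s_j)\succ0$ for all $j$ define a nonempty open set of pairs. Hence $\dim\mathcal V_+=N$.

*Part 3.* For odd $l$ and all $k_u=k$, the matrix $G$ is constant and positive definite, so it can be absorbed into $X$. Conversely, $XX^\top\in\mathcal V_+$ for every $X\in\mathcal X^\circ$. If $X'X'^\top=XX^\top$, the columns of $X'$ lie in the span of $X$. By (F1) and (F2), $X'=XQ$ with $Q$ constant, and then $QQ^\top=I$. ∎

## Appendix B: Proof of Lemma 2

Let $\Lambda$ be a polynomial matrix with $\Lambda(t_a)=O_a$. The rows of
$$\begin{pmatrix}I&\Lambda\\0&\omega I\end{pmatrix}$$
form a basis of $\mathcal M_O$. A row-reduced basis $B$ is therefore $2r\times2r$, and its determinant is a nonzero multiple of $\omega^r$. By (F1), $\sum_i\nu_i=rd$.

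Let $\Sigma=\operatorname{diag}(I_r,-I_r)$. Since $O_a$ is orthogonal, $B\Sigma B^\top$ vanishes at each $t_a$. Its $(i,j)$ entry has degree at most $\nu_i+\nu_j$, so that entry is zero whenever $\nu_i+\nu_j<d$. If $\nu_i+\nu_{2r+1-i}<d$, the nonsingular matrix $B\Sigma B^\top$ would have an $i\times(2r+1-i)$ zero block, which is impossible. Thus $\nu_i+\nu_{2r+1-i}\ge d$ for all $i$, and $\sum_i\nu_i=rd$ forces equality.

By (F1), the elements of $\mathcal M_O$ of degree at most $k$ form a space of dimension $\sum_i(k+1-\nu_i)_+$. This space projects injectively onto $W_O$ because $d>k$. For $i\le r$ we have $\nu_i\le d/2\le k$. Hence
$$\dim W_O=\sum_{i=1}^r\big[(k+1-\nu_i)+(\nu_i-q)_+\big]=r(k+1)-\sum_{i=1}^r\min(\nu_i,q).$$

If $c(O)=0$, then $\nu_1=\dots=\nu_r=0$, since $q\geq1$. The first $r$ rows of $B$ are then independent constant vectors $(p_i,p_i')$ with $p_i'=p_iO_a$ for every $a$. The $p_i$ form a basis of $\mathbb R^{1\times r}$, so all $O_a$ are equal. ∎

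## Appendix C: Proof of Lemma 3

Fix $\nu$, and let $\mathcal O_\nu$ be the semialgebraic set of tuples whose module has these degrees. There are finitely many such sets. By semialgebraic selection and stratification [17], $\mathcal O_\nu$ contains a smooth manifold of the same dimension on which a reduced basis $B$ depends smoothly on $O$. We bound its tangent space at one point.

**Linear conditions on tangent vectors.** Write the rows of $B$ as $(p_i,p_i')$, and let $P$ be the $2r\times r$ matrix with rows $p_i$. A tangent vector has the form $\dot O_a=A_aO_a$ with $A_a$ skew-symmetric. The corresponding derivatives $\dot p_i,\dot p_i'$ have degree at most $\nu_i$.

Differentiate the identity $p_i'(t_a)=p_i(t_a)O_a$ along this vector. Then multiply on the right by $p_j'(t_a)^\top=O_a^\top p_j(t_a)^\top$. This gives
$$p_i(t_a)A_a\,p_j(t_a)^\top=f_{ij}(t_a),\qquad f_{ij}=\dot p_i'\,p_j'^\top-\dot p_i\,p_j^\top\in\mathbb P_{\nu_i+\nu_j}.$$
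Let $w_a=1/\prod_{b\ne a}(t_a-t_b)$. By Lagrange interpolation, $\sum_aw_af(t_a)=0$ for every $f\in\mathbb P_{d-2}$.

Now let $\Phi$ be any skew-symmetric $2r\times2r$ polynomial matrix with $\Phi_{ij}\in\mathbb P_{d-2-\nu_i-\nu_j}$. Taking $f=\sum_{i,j}\Phi_{ij}f_{ij}$ yields
$$\sum_a w_a\,\big\langle P(t_a)^\top\Phi(t_a)P(t_a),\,A_a\big\rangle=0. \tag{2}$$

**Independence of the conditions.** Suppose the left side of (2) is zero for all skew-symmetric $A_1,\dots,A_d$. Then the skew-symmetric matrix $P^\top\Phi P$ vanishes at every $t_a$. Since $B(t_a)=P(t_a)[\,I\ \ O_a\,]$, so does $B^\top\Phi B$. But $B^\top\Phi B$ has degree at most $d-2$, so it is zero, and $\Phi=0$. Counting the coefficients of $\Phi$, we obtain
$$\dim\mathcal O_\nu\le d\binom r2-\sum_{1\le i<j\le2r}(d-1-\nu_i-\nu_j)_+ . \tag{3}$$

**Comparison with $c(O)$.** For each $i<j\le r$, keep the two terms of (3) indexed by $(i,j)$ and $(i,2r+1-j)$. By Lemma 2, the second equals $(\nu_j-\nu_i-1)_+$. Therefore $\dim\mathcal O_\nu\le\binom r2+\sum_{i<j\le r}\delta_{ij}$, where
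$$\delta_{ij}=\min(d-1,\nu_i+\nu_j)-(\nu_j-\nu_i-1)_+ .$$
Put $c_i=\min(\nu_i,q)$ and $\theta=(d-1)/(2q)$. Since $d\le2k$, we have $\theta\ge1$. Three cases cover all pairs.

- If $\nu_i\ge q$, then $\delta_{ij}\le d-1=\theta(c_i+c_j)$.
- If $\nu_j\le q$, then $\delta_{ij}\le\nu_i+\nu_j=c_i+c_j$.
- If $\nu_i<q<\nu_j$, then $\delta_{ij}\le2\nu_i+1\le\nu_i+q=c_i+c_j$.

Summing over the pairs gives $\sum\delta_{ij}\le\theta(r-1)\sum_{i\le r}c_i=\theta(r-1)\,c(O)$. ∎

## Appendix D: Proof of Lemma 4

Set $O_d=I$ and consider the smooth map
$$F:\mathcal X\times\mathrm O(r)^{d-1}\to(\mathbb R^{m\times r})^d,\qquad F(X,O)=\big(X(t_a)O_a\big)_{a=1}^d .$$
It is proper because $d\ge k+1$. The dimension of its domain exceeds that of its target by $(d-1)\binom r2-mrq\ge0$.

Suppose the set in the lemma contains a nonempty open set $\mathcal D$. Let $X\in\mathcal D$ and $F(X',O')=F(X,O)$. Then $X'X'^\top$ has the observed slices of $XX^\top$, so the two are equal. By Lemma 1, $X'=XQ$. The $d$th coordinate of $F$ gives $Q=I$, and then $O'=O$, because each $X(t_a)$ has full column rank. Hence every point of $F(\mathcal D\times\mathrm O(r)^{d-1})$ has exactly one preimage.

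It follows that the domain and target have equal dimension, and that this image has nonempty interior. By Sard's theorem, $F$ has a regular value with exactly one preimage.

For a proper smooth map between boundaryless manifolds of equal dimension with connected target, all regular values have the same number of preimages modulo 2 [18]. The domain of $F$ has $2^{d-1}$ components. On each of them, $F$ is obtained from its restriction to the identity component by multiplying some target coordinates by a fixed reflection. All components therefore have the same degree modulo 2. Since $d\ge2$, every regular value of $F$ has an even number of preimages. This is a contradiction. ∎

## Appendix E: Proof of Theorem 2

*Part 1.* Let $H'\in\mathcal V$ have the observed slices, and write $H'=X'G'X'^\top$ as in Lemma 1. Each $G'(t_a)$ is invertible, because $C_a$ has rank $r$. For $y\in\mathcal N$, the vector $X'^\top y$ thus vanishes at all $d$ samples. Its degree is at most $k+(d-k-1)<d$, so it is zero. Hence every such $H'$, including $H$, solves step 2 of Algorithm 1.

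It remains to show that the solution is unique. Write $H=XGX^\top$. Since $\epsilon\le d-k-1$, the space $\mathcal N$ contains a basis of $\ker H=\ker X^\top$. The columns of any solution $\hat H$ therefore lie in the span of $X$. By Lemma 1, $\hat H=X\hat GX^\top$ with $\deg\hat G\le l-1-2\kappa<d$. The matrices $\hat G$ and $G$ agree at the $d$ samples, so $\hat H=H$.

*Part 2.* Let $x$ be a column of $X$ of degree $\kappa$. Then $H+\omega\,xx^\top$ lies in $\mathcal V$ and has the same observed slices as $H$.

*Part 3.* By Appendix A and (F3), generic $H$ has $\kappa=k$ and $\epsilon\le\lceil kr/(m-r)\rceil$. Then $l-2\kappa\le2$, and Part 1 applies. The ceiling equals $1$ when $m\ge(k+1)r$.

For odd $l$, the lower bound follows from Theorem 1. For even $l$, we have $N=mr(k+1)+r$. If $d\le k+1$, the possible observations form a set of dimension at most $dmr<N$. Sampling is injective on the determined members of $\mathcal V_+$, so these also have dimension less than $N$. ∎

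## Appendix F: Proof of Theorem 3

**Spectral gap.** For $f\in\mathbb R^d$ we have $f^\top Lf=\|(I-\Pi)\operatorname{diag}(f)\Pi\|_F^2$. This vanishes exactly when multiplication by $f$ preserves the samples of $\mathbb P_k$. In that case $f$ is the sample vector of some $p\in\mathbb P_k$. If $j=\deg p\ge1$, then $s^{k+1-j}p$ has degree $k+1<d$, so its samples are not those of a member of $\mathbb P_k$. Thus $f$ is constant, and $\lambda>0$.

Define $K_X$ and $K_E$ from the matrices $X(t_a)$ and $E_a$. Since $X(t_a)u_a=Z(\phi(t_a)\otimes u_a)$,
$$\|K_Xu\|^2\ge\sigma_{\min}^2(Z)\sum_{a,b}L_{ab}\,u_a^\top u_b .$$
The operator $K_X$ annihilates $U_0=\mathbf 1_d\otimes I_r$. Its other singular values are therefore at least $\sigma:=\sigma_{\min}(Z)\sqrt\lambda$.

**Perturbation.** Replacing each $Y_a$ by $Y_aR_a$ with $R_a$ orthogonal replaces $U_a$ by $R_a^\top U_a$ and $\hat O_a$ by $R_a^\top\hat O_a$. The products $Y_a\hat O_a$ are unchanged, so we may assume $Y_a=X(t_a)+E_a$.

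Put $\eta^2=\sum_a\|E_a\|_F^2$. Then $K_Y=K_X+K_E$, with $\|K_E\|\le\sigma/2$ and $\|K_YU_0\|_F\le\eta$. By Weyl's inequality, all but $r$ singular values of $K_Y$ are at least $\sigma/2$. Hence
$$\|(I-UU^\top/d)\,U_0\|_F\le2\eta/\sigma .$$
The principal angles $\vartheta$ between the ranges of $U$ and $U_0$ satisfy $1-\cos\vartheta\le\sin^2\vartheta$. So some $Q\in\mathrm O(r)$ has $\|U-U_0Q\|_F\le2\sqrt2\,\eta/\sigma$. Rounding gives $\|\hat O_a-Q\|_F\le2\|U_a-Q\|_F$. Using $\|X(t_a)\|\le\|Z\|\sqrt\mu$, we find
$$\Big(\sum_a\|Y_a\hat O_a-X(t_a)Q\|_F^2\Big)^{1/2}\le\eta+\|Z\|\sqrt\mu\,\frac{4\sqrt2\,\eta}{\sigma}=\Big(1+4\chi\sqrt{2\mu/\lambda}\Big)\eta .$$
Least squares is an orthogonal projection that fixes $XQ$. The same quantity thus bounds the Frobenius norm of the coefficients of $\hat X-XQ$ in the basis $\phi$. Evaluating at $s$ proves the theorem. ∎

**Equispaced Fourier samples.** The proof used polynomials only to show $\lambda>0$. In the Fourier case, up to a common modulation, $\Pi$ projects onto $k+1$ consecutive frequencies modulo $d$. Hence $\|\phi\|^2=\mu=(k+1)/d$, and $L$ is circulant. Its eigenvalue at frequency $j$ is $1/d$ times the number of these $k+1$ frequencies that leave the block under a shift by $j$. For $d\ge k+2$ and $j\not\equiv0$, this number is at least one, with equality at $j=1$. So $\lambda=1/d$ and $\mu/\lambda=k+1$.

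## References

[1] J. Chae, U. Saleem, S. Bac, S. Mallikarjun Sharada and U. Mitra, "Structured tensor approximation from lateral slice sampling via basis and manifold priors," arXiv:2608.05463, 2026.

[2] W. H. Miller, N. C. Handy and J. E. Adams, "Reaction path Hamiltonian for polyatomic molecules," *J. Chem. Phys.*, vol. 72, 1980.

[3] P. Tabaghi, I. Dokmanić and M. Vetterli, "Kinetic Euclidean distance matrices," arXiv:1811.03193, 2018.

[4] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[5] T. Bendory, N. Dym, D. Edidin and A. Suresh, "A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM," arXiv:2405.04354, 2024.

[6] F. De Terán, A. Dmytryshyn and F. M. Dopico, "Generic symmetric matrix polynomials with bounded rank and fixed odd grade," arXiv:1911.01408, 2019.

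[7] C. Hanselka and R. Sinn, "Positive semidefinite univariate matrix polynomials," arXiv:1707.08261, 2017.

[8] A. C. Antoulas, J. A. Ball, J. Kang and J. C. Willems, "On the solution of the minimal rational interpolation problem," *Linear Algebra Appl.*, vol. 137/138, 1990.

[9] A. Grothendieck, "Sur la classification des fibrés holomorphes sur la sphère de Riemann," *Amer. J. Math.*, vol. 79, 1957.

[10] H. K. Larson, "A refined Brill–Noether theory over Hurwitz spaces," *Invent. Math.*, vol. 224, 2021.

[11] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[12] S. J. Gortler, A. D. Healy and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[13] A. Singer, "Angular synchronization by eigenvectors and semidefinite programming," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[14] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

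[15] T. Kailath, *Linear Systems*. Prentice-Hall, 1980, Ch. 6.

[16] P. Van Dooren and F. M. Dopico, "Robustness and perturbations of minimal bases," *Linear Algebra Appl.*, vol. 542, 2018.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] E. Outerelo and J. M. Ruiz, *Mapping Degree Theory*. American Mathematical Society, 2009.
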